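# On the Convergence of the Ozarow-Leung Scheme, With and Without Estimator Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rates of the Ozarow-Leung (OL) scheme for the two-user Gaussian broadcast channel with feedback, and of its extension with one sample of estimator memory (EOL), are computed at a fixed point of a nonlinear covariance recursion. We ask what this recursion does when it is not started at the fixed point, and what the memory changes. For noises that are not perfectly correlated, we prove that OL has a unique fixed point. It converges there exponentially whenever the noise covariance does not exceed either noise variance. However, for every positive correlation coefficient, once one receiver is sufficiently strong, there is a range of the tradeoff parameter in which OL is chaotic. Its rate pair then lies outside the convex hull of the OL fixed-point region. In the same regime EOL converges. Finally, for independent noises we show that the memory can cost an unbounded rate. In an explicit range of rates for the weak receiver, OL keeps the strong receiver within a constant of its capacity as its noise vanishes, while every fixed point of EOL gives it a bounded rate.

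## I. Introduction

We consider two private messages sent over the Gaussian broadcast channel with noiseless causal feedback (GBCF). Ozarow and Leung [1] adapted the Schalkwijk-Kailath scheme [2] to this channel. Their transmitter repeatedly sends a weighted sum of the receivers' estimation errors, and each receiver corrects its estimate from its latest output. The performance is governed by the correlation $\rho_k$ between the two errors. The work [1] shows that the recursion for $|\rho_k|$ has a fixed point, and modifies the initialization so as to start there. The same device is used in [4].

Murin, Kaspi and Dabora [3] let each receiver use its last two outputs, and studied the resulting EOL scheme at a fixed point as well. They observed numerically that OL and EOL settle faster than the control-based code of [7]. This matters at finite blocklengths (see also [6]), although for independent noises of equal variances that code has the best sum-rate among linear schemes [8]. They also found an example in which the memory lowers the rates.

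To our knowledge, no general convergence result is available for either scheme. Truong and Yamamoto [5, Sec. 5] remark that convergence of $|\rho_k|$ is very difficult to establish, and they too start at a fixed point. We have found no work that considers what else the recursion might do, whether the fixed point is its best mode of operation, or how memory affects either question.

***Main Contributions:*** Throughout, the noises are not perfectly correlated.

1. The OL fixed point is always unique. It attracts every initial value, exponentially fast, if the noise covariance is at most the smaller noise variance (Theorem 1). This covers independent noises, negatively correlated noises, equal variances, and the common-plus-private noise model of [5].
2. For every positive correlation coefficient, OL is chaotic in a regime where one receiver is much stronger than the other (Theorem 2).
3. In that regime the chaotic scheme beats its own fixed point for both users. Its rate pair cannot be obtained by time-sharing between OL fixed points (Theorem 3).
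4. In the same regime EOL converges, so one sample of memory removes the chaos (Theorem 4).
5. For independent noises, the rate loss from memory seen in [3] is unbounded (Theorem 5).

Section II recalls the model and the two schemes. Section III treats convergence of OL, Section IV treats chaos, and Section V treats EOL. Examples and a discussion are given in Section VI.

***Notations:*** Logarithms are natural unless rates are quoted in bits. We write $\|W\|^2=\mathbb E\{W^2\}$ and set $\operatorname{sgn}(0)=1$. The *residual* of $W$ given a set of variables is $W$ minus its projection on their span. A dot denotes a derivative with respect to $r$.

## II. Problem Definition and Previous Results

### A. Problem Definition

Receiver $i\in\{1,2\}$ observes $Y_{i,k}=X_k+Z_{i,k}$. The noise pairs are zero-mean Gaussian and i.i.d. in time, with variances $\sigma_i^2>0$ and correlation coefficient $\rho_z\in(-1,1)$. The transmitter knows two independent uniform messages and all past outputs, and has average power at most $P$. A rate pair is achievable if both error probabilities can be made to vanish as the blocklength $n$ grows. Put
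$$\pi_i=P+\sigma_i^2,\qquad \eta_i=\frac{\sigma_i^2}{\pi_i},\qquad C_i=-\frac12\log\eta_i,\qquad z=\frac{\sigma_1\sigma_2(\sigma_1\sigma_2+P\rho_z)}{\pi_1\pi_2}.$$

### B. A Short Review of the OL and EOL Schemes

***Setup:*** Each message is mapped to a PAM point in $[-0.5,0.5]$. Let $\epsilon_{i,k}$ be the error of receiver $i$ in estimating its point after $k$ channel uses. Let $\alpha_{i,k}$ be its variance, and let $\rho_k$ be the correlation coefficient of the two errors.

***Initialization:*** Each point is sent uncoded in one of the first two channel uses, so $\rho_2=0$. We call this the *plain initialization*.

***Encoding:*** Fix a tradeoff parameter $g>0$. At time $k\ge3$, let $r=|\rho_{k-1}|$ and $N=\sqrt{1+g^2+2gr}$. The transmitter sends
$$X=\frac{\sqrt P}{N}(U_1+gU_2),\qquad U_1=\frac{\epsilon_{1,k-1}}{\sqrt{\alpha_{1,k-1}}},\quad U_2=\operatorname{sgn}(\rho_{k-1})\frac{\epsilon_{2,k-1}}{\sqrt{\alpha_{2,k-1}}}.$$

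***Decoding:*** In OL, $\epsilon_{i,k}$ is the residual of $\epsilon_{i,k-1}$ given $Y_{i,k}$. In EOL it is the residual given $(Y_{i,k},Y_{i,k-1})$, except that the step $k=3$ is an OL step. The errors are zero-mean Gaussian and independent of the messages. Hence nearest-point decoding achieves all rates below
$$\mathrm R_i=\liminf_{n\to\infty}\,-\frac1{2n}\log\alpha_{i,n}.$$

To write the OL recursion compactly, define
$$c_1=\frac{1+gr}N,\quad c_2=\frac{g+r}N,\quad s_1=\frac{g\sqrt{1-r^2}}N,\quad s_2=\frac{\sqrt{1-r^2}}N,$$
and let $p=c_1c_2$, $s=s_1s_2$, $G=g+1/g$. Then
$$c_i^2+s_i^2=1,\quad p-s=r,\quad s_1c_2+s_2c_1=\sqrt{1-r^2},\quad \frac{s_1^2}g=gs_2^2=s=\frac{1-r^2}{G+2r}.\tag{1}$$
In particular, the $s_i$ decrease and the $c_i$ increase with $r$.

We have $U_1=c_1X/\sqrt P+s_1T$ and $U_2=c_2X/\sqrt P-s_2T$, with $T$ of unit variance and independent of $X$. An OL step replaces $X/\sqrt P$ in $U_i$ by its residual given $Y_{i,k}$. These two residuals have variances $\eta_i$ and covariance $z$. Therefore $\alpha_{i,k}=b_i^2\alpha_{i,k-1}$ and $\rho_k=-\operatorname{sgn}(\rho_{k-1})F(r)$, where
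$$b_i^2=s_i^2+\eta_ic_i^2=1-(1-\eta_i)c_i^2,\qquad B=b_1b_2,\qquad F(r)=\frac{s-zp}{B}.\tag{2}$$
This is the recursion of [1]. At a fixed point $\rho_{\rm OL}$ of $|F|$ the rates are $\mathrm R_i^{\rm OL}=-\log b_i(\rho_{\rm OL})$. The *OL region* is the union over $g$ of the rectangles $[0,\mathrm R_1^{\rm OL}]\times[0,\mathrm R_2^{\rm OL}]$.

## III. Convergence of the OL Scheme

**Theorem 1.** For all parameters, $|F|$ has exactly one fixed point $\rho_{\rm OL}$ in $[0,1]$, and $F(\rho_{\rm OL})=\rho_{\rm OL}$. If
$$\rho_z\sigma_1\sigma_2\le\min\{\sigma_1^2,\sigma_2^2\},\tag{3}$$
then for all $P$, $g$ and $\rho_2$, the sequence $|\rho_k|$ converges exponentially to $\rho_{\rm OL}$. In particular $\mathrm R_i=\mathrm R_i^{\rm OL}$.

*Proof.* ***Uniqueness:*** Since $|\sigma_1\sigma_2+P\rho_z|<\sqrt{\pi_1\pi_2}$, we have $|z|<\sqrt{\eta_1\eta_2}\le B$. By Cauchy-Schwarz, $B\ge s+\sqrt{\eta_1\eta_2}\,p$, so $|F|<1$. Moreover,
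$$B\,(F+r)=(1-z)s+(B-z)r>0,\tag{4}$$
so $|F|$ and $F$ have the same fixed points. For $r<1$,
$$F-r=\frac sB\Big[1-z-r\,\frac{B+z}s\Big].\tag{5}$$
By (1), $B$ is the geometric mean of two positive affine functions of $s$, so it is concave in $s$. As $B+z>0$ at $s=0$, the ratio $(B+z)/s$ decreases in $s$. Thus $r(B+z)/s$ increases from $0$ to $\infty$ on $[0,1)$, with positive derivative. The fixed point is therefore unique, and $\dot F(\rho_{\rm OL})<1$.

***Two inequalities:*** Let $r<r'$, and mark quantities evaluated at $r'$ with a prime. By (2), $c_i'^2b_i^2=c_i^2b_i'^2+(s_i^2-s_i'^2)$. Multiplying over $i$, and using Cauchy-Schwarz and (1), gives
$$p'B\ge pB'+(s-s').\tag{6}$$

From now on assume (3), which is equivalent to $z\le\min\{\eta_1,\eta_2\}$. If $z>0$, then, since $z<\max\{\eta_1,\eta_2\}$,
$$B^2>(s_1^2+zc_1^2)(s_2^2+zc_2^2)=(s-zp)^2+z(1-r^2).$$
That is,
$$B^2\,(1-F^2)>z\,(1-r^2).\tag{7}$$

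***Positivity of $F$ on $[0,F(0)]$:*** If $z\le0$, then $F>0$ on $[0,1)$. Let $z>0$. Then $F$ is decreasing, because $s_i/b_i$ decreases and $c_i/b_i$ increases. By (1), $F(r)>0$ if and only if
$$zGr+(1+z)r^2<1-z.\tag{8}$$
We have $F(0)=(1-z)/(GB(0))$. Hence (7) at $r=0$ gives $F(0)<(1-z)/\Lambda$, where $\Lambda^2=(1-z)^2+zG^2$. At $r=(1-z)/\Lambda$, the non-strict form of (8) reduces to $G\Lambda\le G^2-2+2z$. This holds because $G\ge2$ and
$$(G^2-2+2z)^2-G^2\Lambda^2=(1-z)(G^2-4)(G^2-1+z)\ge0.$$
Thus $F>0$ on $[0,F(0)]$.

***No orbit of period two:*** Suppose $r<r'$, $|F(r)|=r'$ and $|F(r')|=r$. By (4), $F(r)=r'<1$. The previous step then gives $F(r')=r>0$. So $B=(s-zp)/r'$ and $B'=(s'-zp')/r$. Substitute these in (6), multiply by $rr'$, and use $p=r+s$ and $p'=r'+s'$. The result is $(r'-r)(zpp'-ss')\ge0$, so
$$0<ss'\le zpp'.\tag{9}$$
This is impossible for $z\le0$. For $z>0$, multiplying (7) at $r$ and at $r'$ gives $BB'>z$. Hence
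$$0<rr'(BB'-z)=(s-zp)(s'-zp')-z(p-s)(p'-s')=(1-z)(ss'-zpp'),$$
which contradicts (9).

Coppel's theorem [9] states that if a continuous self-map of a compact interval has no point of least period two, then each of its orbits converges to a fixed point. Therefore $|\rho_k|\to\rho_{\rm OL}$.

***Exponential speed:*** Letting $r'\downarrow r$ in (6) gives $p\dot B\le\dot pB+\dot s$. At the fixed point $rB=s-zp$, so
$$B\dot F=\dot s-z\dot p-r\dot B\ \ge\ \frac sp(\dot s-\dot p)=-\frac sp .$$
The fixed-point equation also gives $s/p=(B+z)/(1+B)$. This is less than $B$, since $z<B^2$ (by (7) when $z>0$). Thus $|\dot F(\rho_{\rm OL})|<1$. ∎

## IV. Chaos in the OL Scheme

### A. The Asymmetric Regime

Fix $P$, $\sigma_1$ and $\rho_z$, and put $\mu=g\sigma_2/\sqrt P$. We say that a statement holds *in the asymmetric regime* if there is $\mu_0>0$ with the following property. For every compact interval $\mathcal K\subset(0,\mu_0)$, the statement holds for all $\mu\in\mathcal K$ once $\sigma_2$ is small enough. We write $o(1)$ for a term that vanishes when first $\sigma_2\to0$, uniformly on such intervals, and then $\mu\to0$.

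By scaling we take $P=1$ in the rest of the proofs. Write $\eta=\eta_1$ and $h=1/g=\sigma_2/\mu$. Then
$$F=\frac{s_1^2-gz(r+hs_1^2)}{b_1\cdot gb_2},\quad s_1^2=\frac{1-r^2}{1+h^2+2hr},\quad gz=\frac{\mu\sigma_1(\sigma_1\sigma_2+\rho_z)}{\pi_1\pi_2},\quad g^2b_2^2=\frac{\mu^2+s_1^2}{\pi_2}.$$
So for $\mu>0$, $F$ extends smoothly in $(r,\mu,\sigma_2)$ to $\sigma_2=0$, where it equals
$$F_\mu(r)=\frac{1-r^2-a\mu r}{b(r)\sqrt{1-r^2+\mu^2}},\qquad b(r)^2=1-(1-\eta)r^2,\quad a=\rho_z\sqrt{\eta(1-\eta)}.\tag{10}$$
We also record that
$$-\log b_2=C_2-\tfrac12\log\big(1+s_1^2/\mu^2\big).\tag{11}$$

As $\mu\to0$, $F_\mu$ tends on $[0,1)$ to the decreasing involution $J(r)=\sqrt{1-r^2}/b(r)$. Its fixed point is $r^*=(1+\sqrt\eta)^{-1/2}$, and $b(r^*)^2=\sqrt\eta$. By uniqueness of the fixed point, $\rho_{\rm OL}=r^*+o(1)$. Finally, put
$$\bar r=\rho_z\sqrt{(1-\eta)/2},\qquad\text{so that}\quad \bar r<1/\sqrt2<r^*.$$

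### B. The Dynamics

**Theorem 2.** Let $0<\rho_z<1$. Put $H=F\circ F$ and $\hat r=-H(0)$. In the asymmetric regime the following hold.

(a) The fixed point is repelling. We have $\hat r=\bar r+o(1)$ and $0<\hat r<\rho_{\rm OL}$. Under the plain initialization, $|\rho_k|\le\hat r$ for every even $k$, so $|\rho_k|$ does not converge.

(b) On $[0,\hat r]$, two steps of the recursion act as $|H|$. This map sends $[0,\hat r]$ into itself and has one turning point, and the modulus of its slope is bounded below by a constant larger than $1$. It has a unique absolutely continuous invariant probability measure.

(c) For each sufficiently small $\sigma_2$ and all but countably many $\mu\in\mathcal K$, the sequence $|\rho_k|$ under the plain initialization is not asymptotically periodic.

*Proof.* We first work at $\sigma_2=0$, where $H=F_\mu\circ F_\mu$.

***Expansion away from $r=0$:*** We have $F_\mu=J\cdot\big(1-a\mu r/(1-r^2)\big)+O(\mu^2)$. Also $1-J^2=\eta r^2/b^2$ and $\dot J(J(r))=1/\dot J(r)=-Jb^4/(\eta r)$. Hence, smoothly on compact subsets of $(0,1)$,
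$$H=r-\mu\,d(r)+O(\mu^2),\qquad d(r)=\frac a\eta\,b(r)^2\Big(\frac{J(r)}r-1\Big).\tag{12}$$
On $(0,r^*]$ both nonconstant factors of $d$ are nonnegative and decreasing, and $\dot d<0$. Choose $r^*<r_1<\ell_1<1$ such that $\dot d<0$ on $(0,\ell_1]$.

***Expansion up to $r=0$:*** With $u=1-r^2$, a direct calculation gives
$$w:=1-F_\mu^2=\frac{u(\eta r^2+2a\mu r+\mu^2)+(\eta-a^2)r^2\mu^2}{b^2\,(u+\mu^2)}.$$
Use the coordinates $\ell=r+\mu$ and $t=\mu/\ell$ on the rectangle $[0,\ell_1]\times[0,1]$. There $w=\ell^2\tilde w$ with $\tilde w$ smooth and positive, and
$$H=\frac{\ell\tilde w-atF_\mu}{\sqrt{\eta+(1-\eta)\ell^2\tilde w}\ \sqrt{\tilde w+t^2}}\tag{13}$$
is smooth on the closed rectangle. Since $H=r$ at $t=0$, we can write $r-H=tK(\ell,t)$ with $K$ smooth. As $\partial_r=\partial_\ell-(t/\ell)\partial_t$,
$$\dot H-1=\frac{\mu}{\ell^2}M,\qquad M=\partial_t(tK)-\ell\,\partial_\ell K .$$

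On the side $t=0$ with $\ell>0$, (12) gives $M=-\ell^2\dot d(\ell)>0$. On the side $\ell=0$, (13) gives $tK=at/\sqrt{\eta Q}$, where $Q=\eta(1-t)^2+2at(1-t)+2t^2$. There
$$M=\frac{a\,[\eta(1-t)+at]}{\sqrt\eta\;Q^{3/2}}>0 .$$
By compactness, $M$ is bounded below by a positive constant wherever $\ell t=\mu$ is small. Also $\partial_\mu=\partial_\ell+((1-t)/\ell)\partial_t$. Hence there are constants $m,L>0$ such that, for all small $\mu$ and all $r\in[0,r_1]$,
$$\dot H>1+m\mu/\ell^2,\qquad|\partial_\mu H|<L/\ell .\tag{14}$$
Setting $t=1$ in (13) shows that $H(0)=-\bar r+O(\mu)$ and $\partial_\mu H(0)=O(1)$. The strict inequalities (14) persist on $[0,r_1]\times\mathcal K$ for small $\sigma_2>0$.

***Parts (a) and (b):*** Since $z>0$, $F$ is decreasing and maps $[0,\rho_{\rm OL}]$ into $[\rho_{\rm OL},1)$. So two steps act on this interval as $|H|$. By (14), $\dot F(\rho_{\rm OL})^2>1$, and $H(r)<r$ for $r<\rho_{\rm OL}$.

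Now $H$ increases from $H(0)=-\hat r$, where $\hat r=\bar r+o(1)$ lies in $(0,\rho_{\rm OL})$. Thus $|H|$ maps $[0,\hat r]$ into itself. As $\dot H>1$, we have $H(\hat r)>0$, so there is exactly one turning point. A piecewise $C^2$ interval map with $\inf|\text{slope}|>1$ has an absolutely continuous invariant probability measure [10]. This measure is unique when the map has only two branches [11].

***Part (c):*** We use a parameter-derivative argument of the kind that is standard for expanding maps (cf. [12]). Let $x_j=|\rho_{2+2j}|$, so $x_0=0$, and let $D_j=dx_j/d\mu$ at fixed $\sigma_2$. We claim that for each $\mu\in\mathcal K$ there is $j_0$ with
$$x_1,\dots,x_{j_0}>0,\qquad |D_{j_0}|>L/(m\mu).\tag{15}$$
This condition is open in $(\mu,\sigma_2)$. By compactness it suffices to prove it at $\sigma_2=0$ for all small $\mu$.

Fix $\delta\in(0,\bar r)$, and let $j_0$ be the first $j\ge1$ with $x_j\le\delta$. By (12), for $1\le j<j_0$,
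$$x_{j+1}=x_j-\mu d(x_j)+O(\mu^2),\qquad D_{j+1}=\big(1-\mu\dot d(x_j)+O(\mu^2)\big)D_j-d(x_j)+O(\mu).$$
The first relation gives $\mu j_0\to\int_\delta^{\bar r}dr/d(r)$ as $\mu\to0$. Together they show that $e_j=-D_j/d(x_j)$ satisfies
$$e_1=O(1),\qquad e_{j+1}=(1+O(\mu^2))e_j+1+O(\mu).$$
Hence $\mu|D_{j_0}|\to d(\delta)\int_\delta^{\bar r}dr/d(r)$. This exceeds $L/m$ for small $\delta$, since $d(\delta)\to\infty$. So (15) holds.

By (14) and (15), $|D_j|$ increases strictly from $j_0$ on, as long as the orbit does not return to $0$. If it first returns at step $j+1$, then $H(x_j)$ has a nonzero derivative in $\mu$. So if the orbit is eventually periodic, $\mu$ is an isolated zero of one of the countably many functions $x_{j'}-x_j$. There are only countably many such $\mu$.

Finally, $|H|$ increases the distance from any given point to all nearby points. An asymptotically periodic orbit must therefore be eventually periodic. ∎

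Theorem 1 is thus sharp in each of the following two senses.

**Corollary 1.** Consider OL under the plain initialization. For a given $\rho_z$, it converges for all $P,g,\sigma_1,\sigma_2$ if and only if $\rho_z\le0$. For given $\sigma_1,\sigma_2$, it converges for all $P,g,\rho_z$ if and only if $\sigma_1=\sigma_2$.

*Proof.* Only the case $\sigma_1\ne\sigma_2$ remains. We have $F(0)^2=(1-z)^2/[(1+\eta_1/g^2)(1+\eta_2g^2)]$. Letting $P\to\infty$ in (8) shows that $F(F(0))<0$ for large $P$ whenever
$$\sigma_1^2+\sigma_2^2g^4-\rho_z\sigma_1\sigma_2(g+g^3)<0.$$
At $\rho_z=1$ the left side is $(\sigma_1-\sigma_2g)(\sigma_1-\sigma_2g^3)$, which is negative for a suitable $g$. So $F(F(0))<0$ for some $P$, $g$ and $\rho_z\in(0,1)$. At $\rho_z=0$ we have $F(F(0))>0$. For an intermediate $\rho_z$, therefore, $F(F(0))=0$, and $|\rho_k|$ alternates between $0$ and $F(0)>0$. ∎

### C. The Achievable Rates

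**Theorem 3.** Let $0<\rho_z<1$, and put
$$\kappa=\frac{(1-\eta)a}{2\eta},\qquad \Delta=\frac12\log\frac{r^{*2}}{\bar rJ(\bar r)}.$$
Then $\Delta>\max\{0,-\frac12\log(\sqrt2\rho_z)\}$. In the asymmetric regime, OL with the plain initialization satisfies
$$\mathrm R_1\ge\mathrm R_1^{\rm OL}+\kappa\mu\,(r^*-\bar r+o(1)),\qquad \mathrm R_2\ge\mathrm R_2^{\rm OL}+\Delta+o(1),\tag{16}$$
and $(\mathrm R_1,\mathrm R_2)$ lies outside the closed convex hull of the OL region.

*Proof.* ***The gains:*** The derivative of $(rJ)^2$ with respect to $r^2$ has the sign of $1-2r^2+(1-\eta)r^4$, which is positive on $[0,r^*)$. So $rJ(r)$ increases on $[0,r^*]$, and $\Delta>0$. The other bound on $\Delta$ follows from $r^{*2}>1/2$, $J\le1$ and $\bar r<\rho_z/\sqrt2$.

Let $\Phi_i(r)=-\frac12\log[b_i(r)b_i(F(r))]$. Then $\mathrm R_i^{\rm OL}=\Phi_i(\rho_{\rm OL})$, and Theorem 2 gives $\mathrm R_i\ge\min_{[0,\hat r]}\Phi_i$. At $\sigma_2=0$, uniformly on $[0,r_1]$,
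$$b(r)^2b(F_\mu)^2=\eta+(1-\eta)\Big[u-\frac{(u-a\mu r)^2}{u+\mu^2}\Big]=\eta+2(1-\eta)a\mu r+O(\mu^2).$$
Hence $\Phi_1=C_1/2-\kappa\mu r+O(\mu^2)$. By (11), as $\sigma_2\to0$,
$$\Phi_2-C_2\to\log\mu-\tfrac14\log[(u+\mu^2)(w+\mu^2)]=\log\mu-\tfrac14\log[\eta r^2J^2+O(\mu)].$$
Comparing $r\le\bar r+o(1)$ with $r=r^*+o(1)$ gives (16).

***The limit of the OL region:*** For an arbitrary tradeoff parameter $g'$, let $\tau=\sigma_2/s_2$, evaluated at its fixed point $r$. Then
$$\mathrm R_2^{\rm OL}(g')=C_2+\Gamma(\tau),\qquad\Gamma(\tau)=\log\big(\tau/\sqrt{1+\tau^2}\big).$$
Take any sequence with $\sigma_2\to0$ along which $r$ converges and $\tau$ has a limit in $(0,\infty]$. Then $s_2\to0$, and so $c_1-r\to0$. The fixed-point equation is $rb_1=s_1s_2/b_2-pz/b_2$. In the limit it gives $r=0$ if $\tau=\infty$, and otherwise
$$J(r)/r=\sqrt{1+\tau^2}+a\tau/b(r).$$
This equation defines a smooth decreasing function $r(\tau)$ on $[0,\infty)$, with $r(0)=r^*$ and a negative derivative at $0$. So $\mathrm R_1^{\rm OL}(g')\to f(\tau):=-\log b(r(\tau))$. The function $f$ is decreasing, and $f(\tau)=f(0)-A\tau+o(\tau)$ with $A>0$.

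Sequences with $\tau\to0$ have $\Gamma\to-\infty$. Hence, locally uniformly in $\zeta>0$,
$$\limsup_{\sigma_2\to0}\ \sup_{g'}\big[\mathrm R_1^{\rm OL}(g')+\zeta(\mathrm R_2^{\rm OL}(g')-C_2)\big]\le\sup_\tau\,[f(\tau)+\zeta\Gamma(\tau)].\tag{17}$$

***Separation:*** For our own $g$, $\tau=\mu/s_1$ tends as $\sigma_2\to0$ to a value $\tau_0$ of order $\mu$. Take $\zeta=A\tau_0$.

Given $A'\in(0,A)$, there is $\delta>0$ such that $f(\tau)\le f(0)-A'\min\{\tau,\delta\}$. Also $\Gamma\le\min\{0,\log\tau\}$. So for small $\zeta$ the right side of (17) is at most $f(0)+\zeta(\log(\zeta/A')-1)$. Since $A'$ is arbitrary, it exceeds $f(\tau_0)+\zeta\Gamma(\tau_0)$ by only $o(\zeta)$.

By (16), $\mathrm R_1+\zeta(\mathrm R_2-C_2)$ exceeds the same value by at least $\zeta(\Delta+o(1))$. A line therefore strictly separates $(\mathrm R_1,\mathrm R_2)$ from the OL region. ∎

## V. The Effect of Memory

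We keep $P=1$. Consider one step of EOL, with current outputs $Y_i$ and previous outputs $Y_i^-$. A superscript $+$ marks quantities after the step. We have
$$\mathbb E\{U_iY_i^-\}=0,\qquad\|Y_i^-\|^2=\pi_i,\qquad\mathbb E\{Y_1^-Y_2^-\}=1+\rho_z\sigma_1\sigma_2.$$
So the covariance of $(U_1,U_2,Y_1^-,Y_2^-)$ is determined by the state
$$\mathbf V=(r,\nu,\omega),\qquad \nu=\mathbb E\{U_1Y_2^-\},\quad\omega=\mathbb E\{U_2Y_1^-\}.$$
The state is equivalent to the triple $(|\rho|,\lambda_1,\lambda_2)$ of [3], where $\lambda_i=\mathbb E\{Y_iY_i^-\}$. A fixed point of EOL is a state that one step reproduces. The plain initialization is $\mathbf V=\mathbf 0$.

Let $\beta$ be the unique positive root of
$$\beta^3=\eta(1-\eta)\beta+\eta^2,\tag{18}$$
and put $\mathrm R^\dagger=-\frac12\log\beta$. At $\sqrt\eta$ the right side of (18) exceeds the left, and at $1$ it is smaller. So $\sqrt\eta<\beta<1$, that is, $0<\mathrm R^\dagger<C_1/2$.

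**Theorem 4.** Let $0<\rho_z<1$. In the asymmetric regime, the state of EOL under the plain initialization converges exponentially to a fixed point, and $\mathrm R_1=\mathrm R^\dagger+o(1)$.

*Proof.* ***The limiting recursion:*** Let $\tilde Z_2=Z_2/\sigma_2$ and $\tilde N=hN=\sqrt{1+h^2+2hr}$. Then
$$U_2=\tilde NY_2-h(U_1+\tilde N\mu\tilde Z_2).$$
Let $W_1$ be the residual of $U_1$ given $(Y_1,Y_1^-)$. Let $W_2$ be the residual of $U_1+\tilde N\mu\tilde Z_2$ given $(Y_2,Y_2^-)$. Then $U_1^+=W_1/\|W_1\|$ and $U_2^+=\pm W_2/\|W_2\|$, with the sign that makes $r^+\ge0$.

Thus $\mathbf V^+$ is a smooth function of $(\mathbf V,\mu,h)$, including at $h=0$ and $\mu=0$, near any admissible state at which $|\lambda_i|<\pi_i$ and $\mathbb E\{W_1W_2\}\neq0$. At $h=0$ we have $X=Y_2=U_2$, $\lambda_1=\omega$ and $\lambda_2=0$, and
$$W_1=U_1-\chi\Big(Y_1-\frac{\omega}{\pi_1}Y_1^-\Big),\quad\chi=\frac r{\pi_1-\omega^2/\pi_1},\qquad W_2=U_1-rU_2-\nu Y_2^-+\mu\tilde Z_2 .\tag{19}$$

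***An attracting fixed point:*** Let $h=\mu=0$ and $q=1-r^2-\nu^2$. Then $W_2$ is orthogonal to $Y_1$, so $\omega^+=0$ identically. On
$$\mathcal S=\{r>0,\ \nu>0,\ q>0,\ \omega=0\},$$
(19) gives $\|W_1\|=b(r)$ and $\mathbb E\{W_1W_2\}=\|W_2\|^2=q$. It follows that
$$\begin{pmatrix}r^2\\ \nu^2\\ q\end{pmatrix}^{+}=\frac1{b(r)^2}\begin{pmatrix}0&0&1\\ \eta^2&0&0\\ \eta(1-\eta)&1&0\end{pmatrix}\begin{pmatrix}r^2\\ \nu^2\\ q\end{pmatrix}.\tag{20}$$
The graph of this nonnegative matrix is strongly connected and has cycles of lengths $2$ and $3$, so the matrix is primitive. Its characteristic equation is (18).

By the Perron-Frobenius theorem, every orbit in $\mathcal S$ converges to one point $\bar{\mathbf V}\in\mathcal S$, at which $b(r)^2=\beta$. The eigenvalues of the Jacobian at $\bar{\mathbf V}$ are $0$ and the two other roots of (18) divided by $\beta$. All have modulus less than $1$.

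***The first three steps:*** Let $h=0$ and $\mu>0$. The first step leads from $\mathbf 0$ to $r=(1+\mu^2)^{-1/2}$, $\nu=0$, $\omega=\mu\rho_z\sigma_1r$.

In the second step $W_2=\mu(rT+\tilde Z_2)$, where $T=(U_1-rU_2)/\sqrt{1-r^2}$ has unit variance. As $\mu\to0$, $W_1\to\eta U_2-(1-\eta)Z_1$. So the correlation coefficient of $W_1$ and $W_2$ tends to $-\bar r\ne0$. The state after two steps therefore tends to
$$\mathbf V_*=\big(\bar r,\ \sqrt\eta,\ -\rho_z\sigma_1/\sqrt2\big).$$

At $\mathbf V_*$ we have $q=(1-\eta)(1-\rho_z^2/2)>0$, $\chi>0$, $\omega<0$, and $r\omega+\nu=\sqrt\eta\,(1-\rho_z^2/2)>0$. Hence, with $h=\mu=0$,
$$\mathbb E\{W_1W_2\}=q-\chi\omega(r\omega+\nu)/\pi_1>0,\qquad \|W_1\|\,\nu^+=\chi\sigma_1^2>0 .$$
Also $q^+>0$, because $W_1$ has a nonzero component along $Z_1$, which is orthogonal to $W_2$ and $Y_2$. So $\mathbf V_*$ is mapped into $\mathcal S$.

***Perturbation:*** In a suitable norm there is a closed ball around $\bar{\mathbf V}$ on which the update is a contraction into the ball, for all small $(\mu,h)$. At $h=\mu=0$, the orbit of $\mathbf V_*$ enters the interior of this ball after finitely many steps, and the update is smooth at each of them. By continuity, the orbit of $\mathbf 0$ also enters the ball in the asymmetric regime. It then converges exponentially to a fixed point $\bar{\mathbf V}+o(1)$, at which $\|W_1\|^2=\beta+o(1)$. ∎

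Theorem 4 shows that the memory restores convergence, but lowers the weak receiver's rate from about $C_1/2$ to about $\mathrm R^\dagger$. The next result shows that, for independent noises, no choice of $g$ repairs this.

**Theorem 5.** Let $\rho_z=0$, fix $P$ and $\sigma_1$, and let $\mathrm R^\dagger<\mathrm R<C_1/2$. There is a constant $K_0$ such that, for all sufficiently small $\sigma_2$:

(a) for some $g$, OL has $\mathrm R_1\ge\mathrm R$ and $\mathrm R_2\ge C_2-K_0$;

(b) for every $g$, every fixed point of EOL with $\mathrm R_1\ge\mathrm R$ has $\mathrm R_2\le K_0$.

Since $C_2\to\infty$ as $\sigma_2\to0$, the loss due to memory is unbounded.

*Proof.* ***Part (a):*** By Section IV-A, $\mathrm R_1^{\rm OL}=-\log b(r^*)+o(1)=C_1/2+o(1)$. Fix a small $\mu$, and apply (11) and Theorem 1.

***Part (b):*** Suppose it fails. Then there is a sequence of fixed points with $\sigma_2\to0$, $\mathrm R_1\ge\mathrm R$ and $\mathrm R_2\to\infty$. Write $X=\psi_1U_1+\psi_2U_2$, where $\psi_i\in[0,1]$. Pass to a subsequence along which the $\psi_i$ and all covariances of one step converge. We argue with the limiting variables, for which $Y_2=X$.

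The variable $U_2^+$ is orthogonal to $X$ and $Y_2^-$. It is also orthogonal to $Z_1$, since the noises are independent. Hence $\omega=\mathbb E\{U_2^+Y_1\}=0$, and $\lambda_1=\psi_2\omega=0$. With $c_1=\mathbb E\{U_1X\}$, it follows that
$$b_1U_1^+=U_1-(1-\eta)c_1Y_1,\qquad b_1^2=1-(1-\eta)c_1^2\ge\eta,$$
and $-\log b_1$ is the limit of $\mathrm R_1$. Correlating with $U_2^+$ and with $X$, and using that the state is fixed, gives
$$b_1r=\mathbb E\{U_1U_2^+\},\qquad b_1\nu=\eta c_1 .\tag{21}$$

In particular $|\nu|\le\sqrt\eta<1$. Since $\mathbb E\{XY_2^-\}=\psi_1\nu$, the variables $X$ and $Y_2^-$ span a plane $\mathcal P$. As $\mathrm R_2\to\infty$, the residual of $U_2$ given these variables vanishes, so $U_2\in\mathcal P$.

Suppose $\psi_1>0$. Then $U_1\in\mathcal P$ as well, and (21) gives $r=0$. Both $U_1$ and $Y_2^-$ are then unit vectors of $\mathcal P$ orthogonal to $U_2$. This forces $|\nu|=1$, a contradiction.

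Therefore $\psi_1=0$, $X=U_2$ and $c_1=r$. The variables $X$, $Y_2^-$ and $U_2^+$ are orthonormal. Bessel's inequality for $U_1$, together with (21), gives
$$r^2\big(1+\eta^2/b_1^2+b_1^2\big)\le1 .$$
Substituting $r^2=(1-b_1^2)/(1-\eta)$ yields $b_1^6\ge\eta(1-\eta)b_1^2+\eta^2$, so $b_1^2\ge\beta$. The limit of $\mathrm R_1$ is thus at most $\mathrm R^\dagger<\mathrm R$, a contradiction. ∎

## VI. Numerical Examples and a Discussion

### A. Examples

The following evaluations of (2) are illustrations and are not used in the proofs.

First take $P=2$, $\sigma_1^2=\sigma_2^2=1$, $\rho_z=0$ and $g=1$, as in [3]. Then $F(r)=(4-5r)/(6-3r)$. The sequence $|\rho_k|$ runs through $0,\ 0.667,\ 0.167,\ 0.576,\ 0.262,\dots$ and tends to $\rho_{\rm OL}=0.409$, where the slope is $-0.79$.

Next take $P=100$, $\sigma_1^2=1$, $\sigma_2^2=0.01$, $\rho_z=0.9$ and $g=5$. The fixed point $\rho_{\rm OL}=0.917$ has slope about $-1.04$ and gives $(1.52,\,3.88)$ bits. Under the plain initialization, the values of $|\rho_k|$ at even times are
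$$0,\ \ 0.139,\ \ 0.040,\ \ 0.087,\ \ 0.027,\ \ 0.104,\ \ 0.004,\ \dots$$
The two-step map is close to a V-shaped map with slopes $\pm1.3$. The two-step rates are $(1.58,\,4.20)$ bits at $r=0$ and $(1.56,\,4.13)$ bits at $r=0.139$. So the behavior of Theorems 2 and 3 already appears at moderate parameters.

### B. Discussion

Under (3), the special initialization of [1] does not affect the rates. In the asymmetric regime with $\rho_z>0$ it is harmful, and the loss $\Delta$ is arbitrarily large when $\rho_z$ is small. Theorem 3 compares OL only with its own fixed points. We do not claim a new inner bound on the capacity region. In the second example, superposition coding without feedback does better still.

The proof of Theorem 5 explains the loss observed in [3, Fig. 3]. A nearly noiseless receiver that is served at a high rate makes successive channel inputs nearly orthogonal: two of them in OL, and three in EOL. The weak receiver's error cannot be strongly correlated with all of these inputs at once. Accordingly, (18) gives $\mathrm R^\dagger/C_1\to1/3$ as $P/\sigma_1^2\to0$, whereas OL reaches $1/2$.

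We have proved convergence of EOL only in the regime of Theorem 4, and whether it converges on every channel remains open. So does a complete classification of OL when (3) fails.

## References

[1] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, no. 4, pp. 667–671, 1984.

[2] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback–I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, no. 2, pp. 172–182, 1966.

[3] Y. Murin, Y. Kaspi, and R. Dabora, "On the Ozarow-Leung scheme for the Gaussian broadcast channel with feedback," *IEEE Signal Process. Lett.*, vol. 22, no. 7, pp. 948–952, 2015.

[4] M. A. Wigger and M. Gastpar, "The pre-log of Gaussian broadcast with feedback can be two," arXiv:0805.0990, 2008.

[5] L. V. Truong and H. Yamamoto, "Posterior matching for Gaussian broadcast channels with feedback," arXiv:1404.2520, 2014.

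[6] Y. Murin, Y. Kaspi, R. Dabora, and D. Gündüz, "Finite-length linear schemes for joint source-channel coding over Gaussian broadcast channels with feedback," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[7] E. Ardestanizadeh, P. Minero, and M. Franceschetti, "LQG control approach to Gaussian broadcast channels with feedback," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, pp. 5267–5278, 2012.

[8] S. Belhadj Amor, Y. Steinberg, and M. Wigger, "MIMO MAC-BC duality with linear-feedback coding schemes," arXiv:1404.2584, 2014.

[9] W. A. Coppel, "The solution of equations by iteration," *Proc. Cambridge Philos. Soc.*, vol. 51, pp. 41–43, 1955.

[10] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Trans. Amer. Math. Soc.*, vol. 186, pp. 481–488, 1973.

[11] T.-Y. Li and J. A. Yorke, "Ergodic transformations from an interval into itself," *Trans. Amer. Math. Soc.*, vol. 235, pp. 183–192, 1978.

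[12] D. Schnellmann, "Typical points for one-parameter families of piecewise expanding maps of the interval," arXiv:0911.5411, 2009.
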